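# On the two edges of uniform confidence bands for regression with NMAR response variables

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how narrow an honest uniform confidence band for a regression curve $m$ can be when the log-odds of nonresponse are $g(x)+\gamma y$ and the unknown function $g$ may be rough. We assume a known $\gamma\neq0$, a bounded response whose conditional law is Lipschitz in a scalar covariate, a design density bounded above and below, smoothness $s\ge1$ for $m$, and a bounded $g$ that is Hölder of order $\alpha$. At every smooth, nondegenerate distribution in the interior of the model, we give matching lower and upper bounds for the maximal deviation of each edge of the band from $m$. Without follow-up data, both edges have the full-data rate when $\alpha\ge s/(4s+2)$. Below this threshold their rates differ. The edge facing the complete-case curve always loses the full-data rate. The other edge keeps it if $s\le2$ and has an intermediate rate if $s>2$. The bounds extend to follow-up samples of polynomial size. If $g$ is merely bounded and there is no follow-up, the slow edge cannot converge to $m$. We identify its best possible limit, provided that the distribution defining this limit obeys the smoothness bounds of the model.

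**Keywords** Nonignorable missing data · Maximal deviation · Uniform bands · Minimax lower bounds

## 1 Introduction

This paper concerns the limits of uniform inference for the regression function $m(x)=E(Y|X=x)$ when the response is *not missing at random* (NMAR). For complete data, uniform bands are classically obtained from the maximal deviation of kernel estimators; see Johnston (1982), Liero (1982), and Konakov and Piterbarg (1984). Al-Sharadqah and Mojirsheibani (2020) treated responses that are missing at random.

Let $\Delta$ be the indicator that $Y$ is observed. The model of Kim and Yu (2011) is

$$\pi(x,y):=P(\Delta=1\,|\,X=x,Y=y)=\Lambda\big(g(x)+\gamma y\big),\qquad \Lambda(z)=\frac1{1+e^z},\tag{1}$$

with $g$ left unspecified. Under (1), Mojirsheibani (2022) derived a Gumbel limit for an inverse-weighted kernel estimator. The resulting bands have width of order $\sqrt{\log n/n^{1-\delta}}$, where $1/5<\delta<1/3$. That result needs an accurate estimator of $\gamma$, and its Assumption (F) requires $\pi$ to be twice differentiable in $x$. When $\gamma=0$, the complete cases can be used with no smoothness of $g$ at all. We ask how much of this smoothness is needed, by any method, when $\gamma\ne0$.

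The answer differs for the two edges of the band. Suppose that $\gamma>0$ is known, $m$ has smoothness $s\ge 1$, and there is no follow-up sample. Let $\rho_n=(\log n/n)^{s/(2s+1)}$ be the full-data rate. Require coverage over all bounded $g$ of Hölder order $\alpha<s/(4s+2)$, under the assumptions of Sect. 2.1. Then, even at a fixed smooth distribution, the best possible deviations of the lower and upper edges have the respective orders

$$r_n^-=\Big(\frac{\log n}{n^2}\Big)^{2\alpha s/(4\alpha s+2\alpha+s)}\qquad\text{and}\qquad r_n^+=\rho_n\Big(\frac{r_n^-}{\rho_n}\Big)^{(s-2)_+/(5s)} .$$

The reason for the asymmetry is that a rapid oscillation of $g$ can conceal a decrease of $m$ but never an increase. This protects the upper edge when $s\le2$. When $s>2$, a concealed trough can surround a visible peak and make it narrower than an isolated peak could be. The peak is then harder to detect.

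Several ingredients have precedents. The exponent of $r_n^-$ occurs for variance functions in Shen et al. (2020) and for conditional treatment effects in Kennedy et al. (2024). Liu and Neykov (2026) obtained the latter rate in the supremum norm, with the same logarithmic factor. Our lower bounds use mixtures in the manner of Robins et al. (2009). For close pairs of design points see also Aronow and Lopatto (2026) and Dobriban et al. (2026). The product form of the bias of our pair statistic is an instance of the mixed bias property (Rotnitzky et al. 2021). Its sign reflects the attenuation of logistic slopes by omitted variables (Gail et al. 1984; Neuhaus et al. 1991). The inversion of multiscale tests follows Dümbgen (2003). Limits on adaptation go back to Low (1997) and, for bands, Genovese and Wasserman (2008). Directional limits are studied for convex Gaussian models by Cai and Low (2004) and Armstrong and Kolesár (2018).

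In the NMAR literature, Mojirsheibani et al. (2022) give $L_p$ upper bounds for regression, and Shetty et al. (2021) estimate finite-dimensional parameters without estimating $g$. Ma et al. (2026) find minimax confidence intervals for a mean under a different missingness model. To our knowledge, the two-edge result, the rate $r_n^+$, and the lower bounds for bands under (1) are new.

Section 2.1 gives the framework. Section 2.2 contains the lower bounds and a band that attains them (Theorems 1 and 2), followed by the case of an arbitrary bounded $g$ (Theorem 3). Section 3 gives numerical values, and all proofs are in the Appendix.

## 2 Main results and methodology

### 2.1 The basic framework and preliminaries

Let $X$ take values in $J=[-1,2]$ and $Y$ in $[0,1]$. Bands are constructed over $[0,1]$. We take $\gamma>0$ to be known. The case $\gamma<0$ follows on replacing $Y$ by $1-Y$, which interchanges the edges.

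The triples $(X_i,Y_i,\Delta_i)$, $i\le n$, are iid, and we observe $(X_i,\Delta_i,\Delta_iY_i)$. To allow for follow-up, we also observe $Y_1,\dots,Y_k$ whatever their indicators. Here $k=k_n\le n$, and either $k=0$ or $k\ge n^\kappa$ for some fixed $\kappa>0$.

Write $F_x$ for the law of $Y$ given $X=x$, and $\|\cdot\|$ for the total variation norm. For $s\ge1$, let $p$ be the largest integer strictly below $s$ and put

$$\|\mu\|_s=\sum_{j=0}^p\|\mu^{(j)}\|_\infty+\sup_{x\ne x'}\frac{|\mu^{(p)}(x)-\mu^{(p)}(x')|}{|x-x'|^{s-p}},$$

with suprema over $J$. Fix $s\ge1$, $L\ge3$, $G>0$ and $\alpha\in[0,1]$. Let $\mathcal P(\alpha)$ be the class of distributions that satisfy (1) and the following assumptions.

**Assumption (A)** The density $f$ of $X$ satisfies $1/L\le f\le L$ on $J$.

**Assumption (B)** $\|m\|_s\le L$, and $\|F_x-F_{x'}\|\le L|x-x'|$ for all $x,x'\in J$.

**Assumption (C)** The function $g$ is measurable and $|g|\le G$. If $\alpha>0$, then also $|g(x)-g(x')|\le L|x-x'|^\alpha$.

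A distribution $P_0\in\mathcal P(\alpha)$ is called *regular* if (B) and (C) hold with constants strictly smaller than $L$ and $G$, its function $g$ is Lipschitz, and $\inf_x\operatorname{Var}(Y|X=x)>0$. We denote its components by $m_0$, $g_0$, $\pi_0$ and $F_x^0$. An example is given by independent uniform $X$ and $Y$ with $g_0=0$.

A band $[\ell_n,u_n]$ is *honest* at level $1-a$, where $0<a<1$, if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(\alpha)}P\big\{\ell_n(x)\le m(x)\le u_n(x)\ \text{ for all }x\in[0,1]\big\}\ge1-a .$$

Events of this kind are assumed measurable. Finally, put $\alpha_0=s/(4s+2)$ and

$$\rho_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+1}},\qquad \zeta_n=\Big(\frac{\log n}{n^2}\Big)^{\frac{2\alpha s}{4\alpha s+2\alpha+s}},\qquad \phi_n=\Big(\frac{\log n}k\Big)^{\frac s{2s+1}},$$

with $\phi_n=\infty$ if $k=0$. The two rates of this paper are

$$r_n^-=\min\{\max(\rho_n,\zeta_n),\,\phi_n\},\qquad r_n^+=\rho_n\,(r_n^-/\rho_n)^{(s-2)_+/(5s)} .\tag{2}$$

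Both equal $\rho_n$ when $\alpha\ge\alpha_0$.

### 2.2 The maximal deviations of the two edges

Our first result applies to every honest band and holds at each fixed regular distribution.

**Theorem 1** *Let $P_0\in\mathcal P(\alpha)$ be regular and let $\eta>0$. There is a constant $c>0$ such that every band that is honest over $\mathcal P(\alpha)$ at level $1-a$ satisfies*

$$\liminf_{n\to\infty}P_0\Big\{\sup_{x\in[0,1]}\big[m_0(x)-\ell_n(x)\big]\ge c\,r_n^-\Big\}\ge1-a-\eta,$$

$$\liminf_{n\to\infty}P_0\Big\{\sup_{x\in[0,1]}\big[u_n(x)-m_0(x)\big]\ge c\,r_n^+\Big\}\ge1-a-\eta .$$

To attain these bounds we do not estimate $g$. For $i\neq j$ and a candidate curve $\mu$, define the observable quantities

$$W_{ij}=\Delta_i\big\{\Delta_je^{\gamma Y_j}+(1-\Delta_j)e^{\gamma Y_i}\big\},\qquad \psi_{ij}(\mu)=W_{ij}\{Y_i-\mu(X_i)\}+W_{ji}\{Y_j-\mu(X_j)\}.$$

Up to an error of order $|X_i-X_j|$, the conditional mean of $\psi_{ij}(m)$ is nonnegative and at most a multiple of $\{g(X_i)-g(X_j)\}^2$; see Lemma 1.

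Let $\mathcal E_n$ be the set of numbers $3\cdot2^{-l}$, $l\in\mathbb N$, that lie in $[n^{-2}/2,\,n^{-1}]$. For $\epsilon\in\mathcal E_n$, divide $J$ into cells of length $\epsilon$. In each cell with at least two design points, pair the two with the smallest indices. For a union $I$ of consecutive cells, let $N_{\epsilon,I}$ be the number of pairs in $I$, and let $T_{\epsilon,I}(\mu)$ be the average of $\psi_{ij}(\mu)$ over these pairs. Let $K_I$ be the number of $i\le k$ with $X_i\in I$, and let $S_I(\mu)$ be the average of $Y_i-\mu(X_i)$ over these $i$. Put

$$d_{\epsilon,I}=7e^\gamma\sqrt{\frac{\log n}{N_{\epsilon,I}}}+\frac{2Le^{2\gamma}}n,\qquad B_\epsilon=e^\gamma(L+G)^2\epsilon^{2\alpha}.$$

Let $\mathcal C_n$ be the set of all $\mu$ with $\|\mu\|_s\le L$ such that, for all $\epsilon$ and $I$,

$$-d_{\epsilon,I}\le T_{\epsilon,I}(\mu)\le d_{\epsilon,I}+B_\epsilon,\qquad |S_I(\mu)|\le2\sqrt{\log n/K_I}.\tag{3}$$

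Constraints that involve an empty average are omitted. The proposed band is

$$\widehat\ell_n(x)=\inf_{\mu\in\mathcal C_n}\mu(x),\qquad \widehat u_n(x)=\sup_{\mu\in\mathcal C_n}\mu(x),\tag{4}$$

with both edges set to zero if $\mathcal C_n$ is empty. The allowance $B_\epsilon$ for roughness enters only one side of (3).

**Theorem 2** *There is a constant $C=C(s,\alpha,L,G,\gamma)$ such that, for all large $n$ and every $P\in\mathcal P(\alpha)$, the following hold together with probability at least $1-C/n$.*

*(i) The band (4) contains $m$ on $[0,1]$.*

*(ii) $\sup_{x\in[0,1]}[\widehat u_n(x)-\widehat\ell_n(x)]\le C\,r_n^-$.*

*(iii) If the true $g$ is Hölder of order $\alpha_0$, as it is at every regular distribution, then $\sup_{x\in[0,1]}[\widehat u_n(x)-m(x)]\le C'r_n^+$. Here $C'$ also depends on the Hölder constant of $g$.*

Thus one band attains both bounds of Theorem 1. It is conservative and uses the constants of the class, and we claim no limit law for it. The two theorems also give the exact smoothness needed for bands as narrow as those of Mojirsheibani (2022).

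**Corollary 1** *(i) The minimax risk $\inf_{\widehat m}\sup_{P\in\mathcal P(\alpha)}E\sup_{x\in[0,1]}|\widehat m(x)-m(x)|$ is of exact order $r_n^-$.*

*(ii) Let $s=2$, $k=0$ and $1/5<\delta<1/3$. A band that is honest over $\mathcal P(\alpha)$ and has maximal width $\mathcal O_p(\sqrt{\log n/n^{1-\delta}})$ at a given regular distribution exists if and only if*

$$\alpha\ge\frac{1-\delta}{3+5\delta}.$$

**Remark 1** Theorem 1 applies a fortiori when $\gamma$ is unknown. For Theorem 2, suppose that $\gamma\le\bar\gamma$ with $\bar\gamma$ known. Suppose also that $\widehat\gamma\in[0,\bar\gamma]$ satisfies $|\widehat\gamma-\gamma|\le b_n$ with probability tending to one uniformly, for a known $b_n=\mathcal O(r_n^+)$. Substituting $\widehat\gamma$ changes each $T_{\epsilon,I}(\mu)$ by at most $2(1+L)e^{\bar\gamma}b_n$. Add this amount to $d_{\epsilon,I}$ and use $\bar\gamma$ in the thresholds. The same proof then gives the same rates, with probability $1-o(1)$.

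**Remark 2** If $\alpha=k=0$, then $r_n^+=(\log n/n)^{2/5}$ for every $s\ge2$. Derivatives of $m$ beyond the second, which kernels of higher order would exploit, are then of no use to any honest band. If $\alpha=0$ and $k\ge n^\kappa$, then $r_n^-=\phi_n$ for large $n$. This is the rate obtained from the follow-up sample alone, without model (1). If $k$ is a fixed fraction of $n$, both rates are of order $\rho_n$.

#### 2.2.1 The case of an arbitrary bounded function $g$

When $\alpha=k=0$, Theorem 1 shows that the lower edge stays away from $m_0$. We now locate it. For $\theta\in[0,1]$, put

$$p_\theta(y)=\theta\Lambda(-G+\gamma y)+(1-\theta)\Lambda(G+\gamma y).$$

This is strictly increasing in $\theta$, and $p_0<\pi_0(x,\cdot)<p_1$ at a regular $P_0$. Hence there is a unique $\theta(x)\in(0,1)$ for which

$$F_x^G(dy)=\frac{\pi_0(x,y)}{p_{\theta(x)}(y)}\,F_x^0(dy)$$

is a probability measure. Let $m_G(x)$ be its mean, and let $m^{\rm CC}(x)=E_0(Y|X=x,\Delta=1)$ be the complete-case curve.

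**Theorem 3** *Let $\alpha=k=0$ and let $P_0$ be regular.*

*(i) $m^{\rm CC}<m_G<m_0$ on $J$. With $P_0$ fixed, $\|m_G-m^{\rm CC}\|_\infty\to0$ as $G\to\infty$.*

*(ii) If the laws $F_x^G$ and their mean $m_G$ satisfy Assumption (B), then every band that is honest over $\mathcal P(0)$ at level $1-a$ has*

$$\liminf_{n\to\infty}P_0\{\ell_n\le m_G\text{ on }[0,1]\}\ge1-a.$$

*(iii) There is a lower edge $\ell_n^*$, not depending on $P_0$, such that $[\ell_n^*,\widehat u_n]$ has coverage tending to one uniformly over $\mathcal P(0)$, and $\sup_{x\in[0,1]}|\ell_n^*(x)-m_G(x)|\to0$ in $P_0$-probability.*

By the implicit function theorem, the condition in (ii) holds for all large $L$ if $g_0$ and $x\mapsto F_x^0$ are $\lceil s\rceil$ times continuously differentiable, the latter in total variation. In this sense, the less that is known about $g$, the closer an honest band must come to the complete-case curve, even when $\gamma$ is known.

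## 3 Numerical examples

The values in this section are computed from the formulas above. Table 1 gives the exponents $e^\pm$ for which $r_n^\pm=n^{-e^\pm}$ up to logarithmic factors.

**Table 1** Exponents of the two edges without follow-up

| | $\alpha=0$ | $\alpha=0.05$ | $\alpha=0.10$ | $\alpha=0.20$ | $\alpha\ge0.25$ |
|---|---|---|---|---|---|
| $s=2$, lower edge | 0 | 0.160 | 0.267 | 0.400 | 0.400 |
| $s=2$, upper edge | 0.400 | 0.400 | 0.400 | 0.400 | 0.400 |
| $s=4$, lower edge | 0 | 0.163 | 0.276 | 0.421 | 0.444 |
| $s=4$, upper edge | 0.400 | 0.416 | 0.428 | 0.442 | 0.444 |

To illustrate Theorem 3, let $Y$ be Bernoulli$(1/2)$ and independent of $X$, with $g_0=0$ and $\gamma=\log3$. Then $m_0=1/2$ and $m^{\rm CC}=1/3$. The laws $F_x^G$ do not depend on $x$, so the condition in (ii) holds. Eliminating $\theta$ shows that $m_G$ is the positive root of

$$16m^2+(6+18\cosh G)\,m-(10+6\cosh G)=0 .$$

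For $G=1,2,4$ this gives $m_G=0.467,\ 0.406,\ 0.346$.

## Appendix: Proofs

Throughout, $n$ is large and $\mathbf X=(X_1,\dots,X_n)$. Constants may depend on $(s,\alpha,L,G,\gamma)$ and, in the lower bounds, on $P_0$ and $\kappa$. Put $\sigma=\min(s,2)$ and $w_n=(r_n^-)^{1/s}(r_n^+/r_n^-)^{1/\sigma}$. From (2),

$$\rho_n\le r_n^+\le r_n^-\le1,\qquad w_n\le1,\qquad n\,w_n(r_n^+)^2=\log n.\tag{5}$$

If $\alpha<\alpha_0$, then $r_n^-=\min(\zeta_n,\phi_n)$. If $0<\alpha<\alpha_0$, then $\epsilon_n:=\zeta_n^{1/(2\alpha)}$ satisfies

$$n^2\epsilon_n\,\zeta_n^{2+1/s}=\log n,\qquad n^{-2}\le\epsilon_n=o(1/n).\tag{6}$$

The theorems rest on four lemmas.

**Lemma 1** *For $P\in\mathcal P(\alpha)$ and $i\ne j$,*

$$-2Le^{2\gamma}|X_i-X_j|\le E[\psi_{ij}(m)|\mathbf X]\le\tfrac14e^\gamma\{g(X_i)-g(X_j)\}^2+2Le^{2\gamma}|X_i-X_j| .$$

**Lemma 2** *For each $P\in\mathcal P(\alpha)$ there is an event of probability at least $1-C/n$ on which $m\in\mathcal C_n$ and the following hold for all $\mu\in\mathcal C_n$, all $z>0$ and all intervals $I\subset J$, where $w$ denotes the length of $I$. If $\mu-m\ge z$ on $I$, or $\mu-m\le-z$ on $I$, then for every $\epsilon\in\mathcal E_n$,*

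$$z\le C\Big\{\sqrt{\frac{\log n}{n^2\epsilon w}}+\frac1n+\epsilon^{2\alpha}\Big\},\qquad\text{and}\qquad z\le C\sqrt{\frac{\log n}{kw}}\ \text{ if }k\ge1.\tag{7}$$

*If $\mu-m\ge z$ on $I$ and $g$ is Hölder of order $\alpha_0$, then*

$$z\le C'\big\{\sqrt{\log n/(nw)}+\rho_n\big\}.\tag{8}$$

**Lemma 3** *Let $P_0$ be regular. There are constants $c_0,C>0$ with the following property. Let $\|q\|_s\le c_0$, and write $q=q_1-q_2$ in one of two ways:*

- *$(q_1,q_2)=(q,0)$; or*
- *$(q_1,q_2)=(q_+,q_-)$, provided that $\alpha<\alpha_0$ and that $\epsilon>0$ satisfies $8eLn\epsilon\le1$ and $\|q\|_\infty\le c_0\epsilon^{2\alpha}$.*

*Then there is a prior on members of $\mathcal P(\alpha)$, all with the design density of $P_0$ and regression function $m_0+q$, whose mixture likelihood ratio $Z$ for the observed sample satisfies*

$$E_0\log E_0[Z^2|\mathbf X]\le C\Big\{n\!\int q_1^2+k\!\int q_2^2+n^2\epsilon\,\|q\|_\infty^2\operatorname{Leb}\{q_2>0\}\Big\}.\tag{9}$$

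*Given $\mathbf X$, the variable $Z$ depends only on the observations with $q(X_i)\ne0$. If $k=0$ and the design points are more than $2\epsilon$ apart, it depends only on those with $q_1(X_i)\ne0$.*

**Lemma 4** *Let $F$ be a law on $[0,1]$, let $\nu$ be a law on $[-G,G]$, and let $\theta\in[0,1]$. Put $\pi_\nu(y)=\int\Lambda(z+\gamma y)\,\nu(dz)$ and $\Psi_j(\theta)=\int y^j(\pi_\nu/p_\theta)\,dF$. Then*

$$\Psi_1(\theta)-\{\Psi_0(\theta)-1\}_+\le\int y\,dF.$$

*The inequality is strict if $F$ is nondegenerate and $\nu$ is a point mass in $(-G,G)$.*

**Proof of Theorem 1** Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$ that vanishes outside $(-1,1)$. For $r\in(0,1]$, put $H=r^{1/s}/2$, $M=\lfloor r^{-1/s}\rfloor$ and $x_j=(2j-1)H$. For a small $c>0$, define

$$q^{(j)}(x)=c\,r\,\varphi\big((x-x_j)/H\big),\qquad j=1,\dots,M.$$

We choose $r$ and $\varphi$ as follows.

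(a) For either edge when $\alpha\ge\alpha_0$, and for the upper edge when $s\le2$, take $r=\rho_n$. Take $\varphi=-\chi$ for the lower edge and $\varphi=\chi$ for the upper edge.

(b) For the lower edge when $\alpha<\alpha_0$, take $r=r_n^-$ and $\varphi=-\chi$.

(c) For the upper edge when $\alpha<\alpha_0$ and $s>2$, take $r=r_n^-$ and $\varphi(v)=(\beta_n^2-v^2)\chi(v)$, where $\beta_n^2=r_n^+/r_n^-\le1$.

In each case $\|q^{(j)}\|_s\le Cc$ and $\|q^{(j)}\|_\infty\le cr$, and the sets $\{q^{(j)}\neq0\}$ are disjoint. Moreover, $q^{(j)}(x_j)$ equals $-cr_n^-$ for the lower edge and $cr_n^+$ for the upper edge.

Apply Lemma 3 with the first decomposition in case (a) and the second in cases (b) and (c). Take $\epsilon=\epsilon_n$ if $\alpha>0$ and $\epsilon=n^{-3}$ if $\alpha=0$. The hypotheses hold for small $c$, by (6) and because $r_n^-\le\zeta_n=\epsilon^{2\alpha}$ in cases (b) and (c).

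We bound the three terms in (9). The first is at most $c^2n\rho_n^{2+1/s}=c^2\log n$ in case (a), and is zero in case (b). In case (c), the positive part of $q^{(j)}$ has height at most $cr_n^+$ and lives on an interval of length $2\beta_nH=w_n$. The first term is therefore at most $c^2\log n$ by (5). The other two terms vanish in case (a). In cases (b) and (c) their sum is at most

$$c^2(k+n^2\epsilon)(r_n^-)^{2+1/s}\le2c^2\log n.$$

Thus the likelihood ratios $Z_j$ satisfy $E_0V_j\le C_1c^2\log n$, where $V_j=\log E_0[Z_j^2|\mathbf X]\ge0$.

First exclude cases (b) and (c) with $\alpha=k=0$. Then $M\ge n^{c_1}$ for some $c_1>0$. Given $\mathbf X$, the $Z_j$ are independent under $P_0$ and have mean one. Call $j$ bad if $V_j>(c_1/2)\log n$. By Markov's inequality, this has probability at most $2C_1c^2/c_1$. Use $E_0[|Z_j-1|\,|\,\mathbf X]\le2$ for the bad indices and the conditional variance for the others. This gives

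$$\frac12E_0\Big|\frac1M\sum_{j=1}^MZ_j-1\Big|\le\frac{2C_1c^2}{c_1}+\Big(\frac{n^{c_1/2}}M\Big)^{1/2}\le\eta+o(1)\tag{10}$$

for small $c$.

Now let $\alpha=k=0$, so that $r_n^-=1$. In case (b), $M=1$ and (9) gives $E_0V_1=\mathcal O(1/n)$. Hence $E_0|Z_1-1|\to0$.

In case (c), keep $H=1/2$ but use the $M=\lfloor1/w_n\rfloor\ge n^{1/6}$ centres $x_j=(j-\frac12)w_n$. The supports now overlap, but the sets $\{q^{(j)}>0\}$ are disjoint. With probability $1-\mathcal O(1/n)$, the design points are more than $2n^{-3}$ apart. For such designs the $Z_j$ are again conditionally independent, by the last assertion of Lemma 3. The bound $\eta+o(1)$ in (10) follows as before.

Finally, let $A_n$ be the event that $\ell_n(x_j)\le m_0(x_j)+q^{(j)}(x_j)\le u_n(x_j)$ for at least one $j$. By honesty, $A_n$ has probability at least $1-a-o(1)$ under the average of the $M$ mixtures. The left side of (10) is the total variation distance between that average and the law of the sample under $P_0$. Hence $P_0(A_n)\ge1-a-\eta-o(1)$. On $A_n$ the asserted deviation occurs. □

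**Proof of Theorem 2** Work on the event of Lemma 2, which gives (i). Let $\mu\in\mathcal C_n$, $q=\mu-m$ and $R=\|q\|_\infty$, so that $\|q\|_s\le2L$. Assume $R>0$.

Compare $q$ with its Taylor polynomial on an interval of length $w\le1$, and use the equivalence of norms on polynomials. This gives $\|q^{(j)}\|_\infty\le C(Rw^{-j}+w^{s-j})$ for integers $j<s$, where the superscript now denotes a derivative. Taking $w=(R/2L)^{1/s}$ yields

$$\|q^{(j)}\|_\infty\le CR^{1-j/s}.\tag{11}$$

In particular, $q$ has Lipschitz constant at most $CR^{1-1/s}$; for $s=1$ this is immediate. So $q$ has constant sign and $|q|\ge R/2$ on some interval of length $cR^{1/s}$. By (7),

$$R\le C\Big\{\Big(\frac{\log n}{n^2\epsilon}\Big)^{s/(2s+1)}+\frac1n+\epsilon^{2\alpha}\Big\}\qquad\text{and}\qquad R\le C\phi_n .$$

Choose $\epsilon\in\mathcal E_n$ within a factor two of $1/n$ if $\alpha\ge\alpha_0$, and within a factor two of $\epsilon_n$ if $0<\alpha<\alpha_0$. If $\alpha=0$, use $R\le2L$ in place of the first bound. In all cases $R\le Cr_n^-$, which proves (ii).

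For (iii), fix $x_0\in[0,1]$. Taylor's theorem, together with (11) for $j=2$ when $s>2$, gives

$$q(x)\ge q(x_0)+q'(x_0)(x-x_0)-C(r_n^-)^{1-\sigma/s}|x-x_0|^\sigma.$$

The linear term is omitted when $s=1$. On at least one side of $x_0$ the linear term is nonnegative. Since $(r_n^-)^{1-\sigma/s}w_n^\sigma=r_n^+$, we have $q\ge q(x_0)-Cr_n^+$ on an interval of length $w_n$ contained in $J$. If this lower bound is positive, then (8) and (5) show that it is at most $2C'r_n^+$. Thus $q(x_0)\le(C+2C')r_n^+$, uniformly in $\mu$ and $x_0$. □

**Proof of Corollary 1** The midpoint of (4) is bounded by $L$, so Theorem 2 shows that its risk is $\mathcal O(r_n^-)$.

Conversely, suppose that $\widehat m$ has maximal risk at most $c'r_n^-$ along a subsequence. Use the band $\widehat m\pm10c'r_n^-$ along this subsequence and the band $[0,1]$ elsewhere. By Markov's inequality it is honest at level $0.9$. Along the subsequence, its lower edge is within $20c'r_n^-$ of $m_0$ with probability at least $0.9$. For small $c'$ this contradicts Theorem 1 with $a=\eta=0.1$.

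For (ii), Theorems 1 and 2 show that such a band exists exactly when $r_n^-=\mathcal O(\sqrt{\log n/n^{1-\delta}})$. With $s=2$ and $k=0$, this is equivalent to $4\alpha/(5\alpha+1)\ge(1-\delta)/2$, which is the stated condition. □

**Proof of Theorem 3** (i) Lemma 4, with $\nu$ the point mass at $g_0(x)$ and $\theta=\theta(x)$, gives $m_G<m_0$. The law $F_x^G$ is the respondents' law reweighted by the strictly increasing function $1/p_{\theta(x)}$, so $m_G>m^{\rm CC}$.

Next, $|p_\theta-\theta|\le e^{\gamma-G}$, and the normalization of $F_x^G$ forces $\max_yp_{\theta(x)}(y)\ge\int\pi_0\,dF_x^0$. The last integral is bounded below uniformly in $x$. Hence $\max_yp_{\theta(x)}/\min_yp_{\theta(x)}\to1$ uniformly as $G\to\infty$, and $m_G\to m^{\rm CC}$ uniformly.

(ii) Divide $J$ into cells of length $n^{-3}$, and attach independent uniform variables on $[0,1]$ to the cells. Put $g(x)=-G$ if the variable of the cell containing $x$ is at most $\theta(x)$, and $g(x)=G$ otherwise. Together with $F_x^G$ and the design density of $P_0$, this defines a random member of $\mathcal P(0)$ with regression function $m_G$.

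Averaged over $g$, the subprobability law of an observed response at $x$ is $p_{\theta(x)}F_x^G=\pi_0F_x^0$. So, whenever the design points fall in distinct cells, the conditional law of the data under the mixture is exactly that under $P_0$. This happens with probability $1-\mathcal O(1/n)$, and (ii) follows from honesty.

(iii) Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. Let $A_j(x,\theta)$, $j=0,1$, be the average of $\Delta_iY_i^j/p_\theta(Y_i)$ over the design points in the interval containing $x$. Define

$$\ell_n^*(x)=\max_{\theta\in[0,1]}\big[A_1(x,\theta)-\{A_0(x,\theta)-1\}_+\big]-n^{-1/4},$$

with $\ell_n^*=0$ on empty intervals.

With probability tending to one uniformly over $\mathcal P(0)$, every interval contains at least $cn^{2/3}$ points. The summands are bounded and Lipschitz in $\theta$. Hoeffding's inequality on a $\theta$-grid of mesh $1/n$, together with Assumption (B), therefore gives

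$$\sup_{x,\theta}|A_j(x,\theta)-\Psi_j(\theta)|\le Cn^{-1/3}\sqrt{\log n}$$

with probability tending to one uniformly. Here $\Psi_j$ is as in Lemma 4, with $F=F_x$ and with $\nu$ the empirical law of the $g(X_i)$ in the interval. Lemma 4 now gives $\ell_n^*\le m$, and Theorem 2 covers the upper edge.

Under $P_0$ we may replace $\pi_\nu$ by $\pi_0(x,\cdot)$, with error $\mathcal O(n^{-1/3})$. After this replacement, $\Psi_1-(\Psi_0-1)_+$ equals $\Psi_1$ for $\theta\ge\theta(x)$, and this is nonincreasing in $\theta$. For $\theta\le\theta(x)$ it equals $1-\int(1-y)(\pi_0/p_\theta)\,dF_x^0$, which is nondecreasing. Its maximum is thus attained at $\theta(x)$ and equals $m_G(x)$. □

**Proof of Lemma 1** All expectations are conditional on $\mathbf X$. Write $g_i=g(X_i)$, $R_i=Y_i-m(X_i)$, $Q_i=E(1-\Delta_i)$ and $D_i=E(R_i|\Delta_i=0)$. Since $ER_i=0$ and $\pi e^{\gamma y}=e^{-g}(1-\pi)$,

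$$E(\Delta_iR_i)=-Q_iD_i,\qquad E(\Delta_ie^{\gamma Y_i})=e^{-g_i}Q_i,\qquad E(\Delta_ie^{\gamma Y_i}R_i)=e^{-g_i}Q_iD_i .$$

By independence, $E(W_{ij}R_i)=Q_iQ_jD_i(e^{-g_i}-e^{-g_j})$. Therefore

$$E\psi_{ij}(m)=Q_iQ_j\,(e^{-g_i}-e^{-g_j})(D_i-D_j).\tag{12}$$

We have $D_i=D(g_i,F_{X_i})$, where $D(z,F)$ is the mean of $F$ reweighted by $1-\Lambda(z+\gamma y)$, minus the mean of $F$. The derivative $\partial_zD$ is the covariance of $Y$ and $\Lambda(z+\gamma Y)$ under the reweighted law. As $\Lambda$ is decreasing, $-\frac14\le\partial_zD\le0$. The ratio of any two weights is at most $e^\gamma$, so $|D(z,F)-D(z,F')|\le2e^\gamma\|F-F'\|$. Finally, $e^{-g_i}Q_i\le e^\gamma$ gives

$$Q_iQ_j|e^{-g_i}-e^{-g_j}|\le e^\gamma\min(1,|g_i-g_j|).$$

In (12), write

$$D_i-D_j=\{D(g_i,F_{X_i})-D(g_j,F_{X_i})\}+\{D(g_j,F_{X_i})-D(g_j,F_{X_j})\}.$$

The first difference has the sign of $e^{-g_i}-e^{-g_j}$ or is zero, so it contributes between $0$ and $\frac14e^\gamma(g_i-g_j)^2$. The second contributes at most $2Le^{2\gamma}|X_i-X_j|$ in absolute value. □

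**Proof of Lemma 2** There are $\mathcal O(n^4\log n)$ choices of $(\epsilon,I)$ in (3). Given $\mathbf X$, the pairs for a fixed $\epsilon$ are independent, and $|\psi_{ij}(m)|\le2e^\gamma$. By Hoeffding's inequality, outside an event of probability $C/n$, every $T_{\epsilon,I}(m)$ is within $7e^\gamma\sqrt{\log n/N_{\epsilon,I}}$ of its conditional mean, and every $S_I(m)$ satisfies (3). By Lemma 1, $m\in\mathcal C_n$ on the remaining event.

A cell contains at least two points with probability at least

$$P\{\mathrm{Bin}(n,\epsilon/L)\ge2\}\ge c(n\epsilon)^2.$$

The indicators of these events are increasing functions of distinct multinomial counts. They are thus negatively associated, and their sums obey Chernoff's bound $P(N\le EN/2)\le e^{-EN/8}$ (Dubhashi and Ranjan 1998). Given $\mathbf X$, the $\Delta_i$ are independent with success probabilities at least $\Lambda(G+\gamma)$.

Hence, for a large constant $C_0$ and outside a further event of probability $C/n$, we have

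$$N_{\epsilon,I}\ge c\,n^2\epsilon|I|\qquad\text{and}\qquad\sum_{\text{pairs in }I}(\Delta_i+\Delta_j)\ge c\,N_{\epsilon,I}$$

whenever $n^2\epsilon|I|\ge C_0\log n$. Similarly, $K_I\ge ck|I|$ whenever $k|I|\ge C_0\log n$.

Suppose first that $I$ is a union of cells and $n^2\epsilon w\ge C_0\log n$. If $\mu-m\ge z$ on $I$, then $W_{ij}\ge\Delta_i$ and the left inequality in (3) give

$$cz\le T_{\epsilon,I}(m)-T_{\epsilon,I}(\mu)\le2d_{\epsilon,I}+\tfrac14e^\gamma\max_{\text{pairs}}(g_i-g_j)^2.\tag{13}$$

The last term is at most $B_\epsilon$. If $\mu-m\le-z$ on $I$, then in the same way $cz\le T_{\epsilon,I}(\mu)-T_{\epsilon,I}(m)\le2d_{\epsilon,I}+B_\epsilon$. This proves the first bound in (7). The second follows from $z\le|S_I(\mu)-S_I(m)|$. For (8), use (13) with the largest $\epsilon\in\mathcal E_n$. The last term of (13) is then $\mathcal O(n^{-2\alpha_0})=\mathcal O(\rho_n)$.

An arbitrary interval of length $w\ge3\epsilon$ contains a union of cells of length at least $w/3$. If $w<3\epsilon$, or if the relevant condition involving $C_0$ fails, the square root in the asserted bound exceeds a positive constant. The bound then follows from $z\le2L$. □

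**Proof of Lemma 3** *Step 1: an oscillation with a constant marginal law.* Let $\Theta_l$, $l\in\mathbb Z$, be iid uniform on a circle of length 4 with a marked point $o$. As $x$ runs from $l\epsilon$ to $(l+1)\epsilon$, let $\Theta(x)$ move at constant speed along the shorter arc from $\Theta_l$ to $\Theta_{l+1}$. Put $\xi(x)=\operatorname{dist}(\Theta(x),o)-1$.

By rotation invariance, $\xi(x)$ is uniform on $[-1,1]$ for every $x$. Also,

$$|\xi(x)-\xi(x')|\le2\min(1,|x-x'|/\epsilon)\le2\epsilon^{-\alpha}|x-x'|^\alpha.$$

The restrictions of $\xi$ to sets at mutual distances greater than $2\epsilon$ are independent.

*Step 2: the compensating outcome law.* For $v=(\tau,t)$, define

$$\bar\pi_{x,v}(y)=\frac12\int_{-1}^1\Lambda\big(g_0(x)+\tau+z\sqrt t+\gamma y\big)\,dz,\qquad \Phi_x(v)=\int\binom1y\Big\{\frac{\pi_0(x,y)}{\bar\pi_{x,v}(y)}-1\Big\}F_x^0(dy).$$

Odd powers of $\sqrt t$ cancel, so these extend to analytic functions of $v$ in a fixed neighbourhood of $0$. Their derivatives are bounded uniformly in $x$.

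At $v=0$, the derivatives of $\pi_0/\bar\pi_{x,v}$ in $\tau$ and $t$ are $1-\pi_0$ and $-(1-\pi_0)(1-2\pi_0)/6$. Let $Q$ be the nonresponse probability at $x$, and let $E_*$ refer to the nonrespondents' law there. Then

$$D\Phi_x(0)=Q\begin{pmatrix}1&-\frac16E_*(1-2\pi_0)\\[2pt] E_*Y&-\frac16E_*\{Y(1-2\pi_0)\}\end{pmatrix},\qquad\det D\Phi_x(0)=\frac{Q^2}3\operatorname{Cov}_*(Y,\pi_0)\le-c .$$

The inequality holds uniformly in $x$, because $\partial_y\pi_0\le-c$ and $\operatorname{Var}_*(Y)\ge c$.

By the inverse function theorem, for all sufficiently small $b\ge0$, uniformly in $x$, the equation $\Phi_x(v)=(0,-b)^{\mathsf T}$ has a solution $v(x,b)$ with

$$|v(x,b)|\le Cb,\qquad t(x,b)=\frac{3b}{Q\,|\operatorname{Cov}_*(Y,\pi_0)|}+\mathcal O(b^2)\ge0 .$$

Since $g_0$ and $F_x^0$ are Lipschitz, $|\Phi_x(v)-\Phi_{x'}(v)|\le C|v||x-x'|$. Near $0$, the map $\Phi_x$ has a uniformly Lipschitz inverse. Therefore

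$$|v(x,b)-v(x',b')|\le C\{|b-b'|+b'|x-x'|\}.$$

Put $(\tau(x),t(x))=v(x,q_2(x))$, and let $\bar\pi_x$ be the corresponding function $\bar\pi_{x,v}$. Both $\tau$ and $t$ have Lipschitz constants at most $Cc_0$, and they vanish where $q_2=0$.

*Step 3: the alternatives.* Take the outcome law $\omega_x(y)F_x^0(dy)$ and the function $g_\xi$, where

$$\omega_x(y)=\frac{\pi_0(x,y)}{\bar\pi_x(y)}+q_1(x)\,\frac{y-m_0(x)}{\operatorname{Var}_0(Y|X=x)},\qquad g_\xi(x)=g_0(x)+\tau(x)+\sqrt{t(x)}\,\xi(x).$$

The function $\omega_x(y)-1$ and its Lipschitz constant in $x$ are both bounded by $Cc_0$. By Step 2, $\omega_xF_x^0$ is a probability measure with mean $m_0+q_1-q_2$. So Assumption (B) holds for small $c_0$.

If $q_2\equiv0$, then $g_\xi=g_0$. Otherwise $\alpha<1/2$, and $|g_\xi-g_0|\le C\sqrt{c_0}$. Using $|\sqrt t-\sqrt{t'}|\le\sqrt{|t-t'|}$ and Step 1, the Hölder constant of order $\alpha$ of $g_\xi-g_0$ is at most

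$$C\big(\sqrt{c_0}+\|q\|_\infty^{1/2}\epsilon^{-\alpha}\big)\le C\sqrt{c_0}.$$

Thus Assumption (C) holds as well. The prior is the one induced by $\xi$.

*Step 4: the likelihood ratio.* Put $R=\|q\|_\infty$, and let $\pi_\xi$ be the response probability given by $g_\xi$. Given $\xi$ and $X_i$, write $1+\lambda_i$ for the likelihood ratio of observation $i$. It is the $P_0$-conditional expectation, given what is observed, of the complete-data ratio. That ratio is $\omega\pi_\xi/\pi_0$ if $\Delta_i=1$, and $\omega(1-\pi_\xi)/(1-\pi_0)$ if $\Delta_i=0$. Consequently $|\lambda_i|\le\bar\lambda:=C\sqrt R$, and $\lambda_i=0$ if $q(X_i)=0$.

Since $E_\xi\pi_\xi=\bar\pi_x=\pi_0+\mathcal O(q_2)$, we have $|E_\xi\lambda_i|\le C|q(X_i)|$. Where $q_1=0$, we have the exact identity $\omega_x\bar\pi_x=\pi_0$. There the averaged law of an observed response, and hence also the nonresponse probability, is that of $P_0$. It follows that

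$$|E_\xi\lambda_i|\le C\big\{|q_1(X_i)|+\mathbf I\{i\le k\}\,q_2(X_i)\big\}.\tag{14}$$

Link two design points in $\{q_2>0\}$ if they are within $2\epsilon$ of each other, and call the connected components clusters. Treat each remaining point as a cluster of size one; its $\lambda_i$ does not depend on $\xi$. By Step 1,

$$Z=\prod_{\mathcal K}Z_{\mathcal K},\qquad Z_{\mathcal K}=E_\xi\prod_{i\in\mathcal K}(1+\lambda_i).$$

Given $\mathbf X$, these factors are independent under $P_0$ and have mean one. Together with (14), this proves the two assertions on the dependence of $Z$. By (14), the clusters of size one contribute at most $C(n\int q_1^2+k\int q_2^2)$ to (9).

Let $\mathcal K$ have size $j\ge2$. If $j\bar\lambda\le1$, then

$$|Z_{\mathcal K}-1|\le CjR+\{(1+\bar\lambda)^j-1-j\bar\lambda\}\le Cj^2R.$$

If $j\bar\lambda>1$, then $\log Z_{\mathcal K}^2\le2j\bar\lambda\le2(j\bar\lambda)^4$. In both cases $\log E_0[Z_{\mathcal K}^2|\mathbf X]\le Cj^4R^2$.

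Let $j(i)$ be the size of the cluster containing $X_i$. If $j(i)\ge l+1$, then at least $l$ other points lie within $2l\epsilon$ of $X_i$. Hence

$$P_0\{j(i)\ge l+1\,|\,X_i\}\le\binom nl(4l\epsilon L)^l\le(4eLn\epsilon)^l.$$

As $4eLn\epsilon\le1/2$, this gives $E_0[j(i)^3\,\mathbf I\{j(i)\ge2\}\,|\,X_i]\le Cn\epsilon$. The sum of $j^4$ over clusters of size at least two equals $\sum_ij(i)^3\,\mathbf I\{j(i)\ge2\}$, where only points with $q_2(X_i)>0$ contribute. Its expectation is at most $Cn^2\epsilon\operatorname{Leb}\{q_2>0\}$, and (9) follows. □

**Proof of Lemma 4** For $z\in[-G,G]$, direct calculation gives $\Lambda(z+\gamma y)=p_{\vartheta(z,y)}(y)$, where

$$\vartheta(z,y)=\frac{e^G-e^z}{e^G-e^{-G}}\cdot\frac{1+e^{-G+\gamma y}}{1+e^{z+\gamma y}} .$$

This is nonincreasing in $y$, and strictly decreasing if $|z|<G$. Since $p_\theta$ is affine and increasing in $\theta$, the difference $\pi_\nu(y)-p_\theta(y)$ has the sign of $\int\vartheta(z,y)\,\nu(dz)-\theta$. So there is a $y_0\in[0,1]$ with

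$$(y-y_0)\{\pi_\nu(y)/p_\theta(y)-1\}\le0\qquad\text{for all }y\in[0,1].$$

Integration with respect to $F$ gives

$$\int y\,dF\ge\Psi_1-y_0(\Psi_0-1)\ge\Psi_1-(\Psi_0-1)_+.$$

If $\nu$ is a point mass in $(-G,G)$, the integrand is negative for $y\ne y_0$. The first inequality is then strict for nondegenerate $F$. □

## References

Al-Sharadqah A, Mojirsheibani M (2020) A simple approach to construct confidence bands for a regression function with incomplete data. AStA Adv Stat Anal 104:81–99

Armstrong TB, Kolesár M (2018) Optimal inference in a class of regression models. Econometrica 86:655–683

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

Cai TT, Low MG (2004) An adaptation theory for nonparametric confidence intervals. Ann Stat 32:1805–1840

Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

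Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. Random Struct Algorithms 13:99–124

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. Bernoulli 9:423–449

Gail MH, Wieand S, Piantadosi S (1984) Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71:431–444

Genovese C, Wasserman L (2008) Adaptive confidence bands. Ann Stat 36:875–905

Johnston G (1982) Probabilities of maximal deviations for nonparametric regression function estimates. J Multivar Anal 12:402–414

Kennedy EH, Balakrishnan S, Robins JM, Wasserman L (2024) Minimax rates for heterogeneous causal effect estimation. Ann Stat 52:793–816

Kim JK, Yu CL (2011) A semiparametric estimation of mean functionals with nonignorable missing data. J Am Stat Assoc 106:157–165

Konakov V, Piterbarg V (1984) On the convergence rate of maximal deviation distribution for kernel regression estimates. J Multivar Anal 15:279–294

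Liero H (1982) On the maximal deviation of the kernel regression function estimate. Ser Stat 13:171–182

Liu S, Neykov M (2026) Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496

Low MG (1997) On nonparametric confidence intervals. Ann Stat 25:2547–2554

Ma T, Verchand KA, Gao C, Samworth RJ (2026) Adaptive confidence intervals with missing data. arXiv:2609.28336

Mojirsheibani M (2022) On the maximal deviation of kernel regression estimators with NMAR response variables. Stat Pap. https://doi.org/10.1007/s00362-022-01293-0

Mojirsheibani M, Pouliot W, Shakhbandaryan A (2022) On regression and classification with possibly missing response variables in the data. arXiv:2212.02867

Neuhaus JM, Kalbfleisch JD, Hauck WW (1991) A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. Int Stat Rev 59:25–35

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

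Rotnitzky A, Smucler E, Robins JM (2021) Characterization of parameters with a mixed bias property. Biometrika 108:231–238

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Shetty S, Ma Y, Zhao J (2021) Avoid estimating the unknown function in a semiparametric nonignorable propensity model. arXiv:2108.04966
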